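# Payment-Free Resource Allocation with Zero Exploitability and a Constant Fraction of the Optimal Nash Welfare

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the allocation of divisible resources, without payments, among $N$ equally weighted agents whose values and demands are private. Zeng et al. (2024) train a network, `ExS-Net`, to trade Nash social welfare against exploitability in this setting. We determine the zero-exploitability end of this trade-off up to a constant factor. The usual baseline, Partial Allocation, does not settle the question, because agents can exploit it by overstating their demands. (i) We construct a deterministic, exactly truthful mechanism, which may discard resources, whose geometric mean of utilities is always at least $10^{-4}$ times the optimum. It needs no prior or samples, and it covers all separable piecewise-linear concave utilities. (ii) We show that an exactly truthful `ExS-Net` with ReLU layers guarantees at most a $2/N$ fraction, whatever its size, when there are $N$ resources, demands may equal the supply, and values range over a factor of $N$. (iii) We show how to give any learned mechanism a constant worst-case guarantee by reserving part of the supply.

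## 1 INTRODUCTION

A supplier who cannot charge for resources has few ways to make agents report their preferences honestly. The main general tool is to withhold part of each agent's bundle. If utilities are homogeneous, shrinking a bundle acts as a payment in log-utility. The Partial Allocation (**PA**) mechanism of Cole et al. (2013) uses this fact to combine incentive compatibility (**IC**) with a $1/e$ fraction of the optimal Nash social welfare (**NSW**).

In the model of Zeng et al. (2024), each agent also has a private *demand* for each resource, beyond which more is worthless. Such an agent can ask for too much and let the supplier withhold the excess. Zeng et al. learn mechanisms that are approximately IC. We ask how much welfare a deterministic mechanism can keep in their model if it must be exactly IC.

### 1.1 Main Contribution

Throughout, agents have equal weights, resources may be discarded, and welfare ratios compare geometric means of utilities.

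- We construct the *Rationed Menus* (**RM**) mechanism. It is deterministic and IC for all separable piecewise-linear concave utilities, and its welfare ratio is at least $10^{-4}$ for any number of agents and resources (Theorem 1). We know of no earlier deterministic IC mechanism with a constant guarantee under private values and demands. Equal division guarantees $1/N$.
- We show that the architecture of Zeng et al. cannot match this. With ReLU layers, $N$ resources, values in $[\underline v,\overline v]$ and demands equal to the supply, an IC `ExS-Net` ignores the reported values. Its worst-case ratio is therefore at most $1/N+\underline v/\overline v$ (Theorem 2).
- Running RM on an $\alpha$ fraction of the supply, beside any mechanism on the rest, guarantees a ratio of $10^{-4}\alpha$ and adds no exploitability (Corollary 1).

We have not optimized the constant. The result concerns how the loss scales: the guarantee overtakes that of equal division only for large $N$, and RM may discard most of the supply.

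### 1.2 Related Literature

***Resource Allocation with Private Demands***

For one resource, the uniform rule is truthful and efficient (Sprumont 1991). Salamat et al. (2026) treat one resource with agents who arrive in sequence. Kawase et al. (2026) give strategyproof rules for several resources when agents measure the $\ell_1$ distance to an ideal bundle. In our setting both the demands and the relative values of the resources are private. For concave utilities, every competitive equilibrium attains an $e^{-1/e}$ fraction of the optimal NSW (Garg et al. 2025), and every Nash equilibrium of the Trading Post game attains one half (Brânzei et al. 2017). Neither result makes honesty a dominant strategy.

***Truthful Mechanisms without Payments***

The closest work is that of Cole et al. (2013), whose deterministic guarantee needs homogeneous utilities. Randomized versions of PA are truthful in expectation in matching (Abebe et al. 2020) and in cake cutting (Bei et al. 2023). In our setting one could similarly deliver an agent's whole bundle with some probability. The realized NSW is then zero whenever some agent loses her lottery.

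Our construction borrows several ideas. Offering each agent terms computed from the other reports is standard in auctions (Goldberg et al. 2006), and Kovalenkov (2002) uses it to approximate market equilibria. Pricing a resource by its contribution to the optimum appears in Feldman et al. (2015) and in the price discrimination markets of Goel and Vazirani (2011). Our open prices follow the second-price principle of Vickrey (1961), and our stability proof uses an argument of Crandall and Tartar (1980). The new step is to use a rationed market to predict each agent's willingness to pay, so that $N$ separately computed menus are exactly feasible together.

***Learning-Based Mechanism Design***

Dütting et al. (2019) train auctions under a penalty for violating IC. Zeng et al. (2024) bring this approach to the payment-free setting, and Zeng et al. (2025) replace the softmax output by a convex program. These works bound the generalization error of the trained network. They do not bound the distance between its welfare and the optimum.

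## 2 MECHANISM DESIGN WITH PRIVATE DEMANDS

A supplier divides $M$ resources among $N\ge2$ agents. We ignore resources with zero supply and scale every other supply to $1$. An allocation $a\in\mathbb R_+^{NM}$ is *feasible* if $\sum_i a_{i,m}\le1$ for all $m$. Agent $i$ has utility

$$u_i(a_i)=\sum_{m=1}^M u_{i,m}(a_{i,m}),\tag{1}$$

where each $u_{i,m}:[0,1]\to\mathbb R_+$ is continuous, concave, nondecreasing and piecewise linear with finitely many pieces, and $u_{i,m}(0)=0$. We write $u'_{i,m}$ for its right derivative. The model of Zeng et al. is the case $u_{i,m}(z)=v_{i,m}\min\{z,x_{i,m}\}$, with value $v_{i,m}$ and demand $x_{i,m}$.

A mechanism $f$ maps each reported profile $u$ to a feasible allocation $f(u)$.

**Definition 1 (Nash Social Welfare).** Let $\mathbf{NSW}(f,u)=\prod_i u_i(f_i(u))$, and let $\mathbf{logNSW}$ be its natural logarithm. If no $u_i$ is identically zero, the *welfare ratio* is

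$$\rho(f,u)=\left(\frac{\mathbf{NSW}(f,u)}{\max_{a\text{ feasible}}\prod_i u_i(a_i)}\right)^{1/N}.$$

**Definition 2 (Exploitability).** The exploitability of $f$ at agent $i$ is

$$\mathbf{expl}_i(f,u)=\sup_{\tilde u_i}\,u_i\big(f_i(\tilde u_i,u_{-i})\big)-u_i\big(f_i(u)\big).$$

The mechanism is IC if this is zero for all $i$ and $u$.

### 2.1 Existing Mechanisms

1. *Proportional Fairness* ($f^{PF}$) returns an allocation that maximizes NSW. We call this a **PF** allocation. The PF utilities are unique, by strict concavity of the logarithm. The mechanism is not IC.

2. *Partial Allocation* scales the PF bundle of agent $i$ by a factor. This factor is the product of the others' PF utilities when she is present, divided by the same product when she is absent. Zeng et al. use PA as their zero-exploitability baseline, but it is not IC in their model.

   Take one resource and two agents with value $1$ and demands $1/4$ and $1$. The PF allocation is $(1/4,3/4)$, so agent 1 receives $\frac34\cdot\frac14=\frac3{16}$. If she reports demand $1$, she receives $\frac12\cdot\frac12=\frac14$. Bei et al. (2023) found the analogous manipulation in cake cutting.

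3. *Serial mechanisms* fix the bundle of agent $i$ using only the first $i$ reports. They are easy to make IC, but the halving argument of Azar et al. (1995) rules out a constant ratio.

   Let $E_1$ consist of all $M=2^{N-1}$ resources, and let the utility of agent $i$ be her average share over $E_i$. Let $E_{i+1}$ be the half of $E_i$ that is most depleted after her turn. The utilities then sum to at most $1$. Giving $E_i\setminus E_{i+1}$ to agent $i$, with $E_{N+1}=\emptyset$, gives everyone at least $1/2$. Hence $\rho\le2/N$.

4. *`ExS-Net`* computes logits $\hat a\in\mathbb R^{(N+1)M}$ from the reports with a neural network, and allocates

$$a_{i,m}=\min\left\{\frac{\exp(\hat a_{i,m})}{\sum_{i'=1}^{N+1}\exp(\hat a_{i',m})},\ x_{i,m}\right\}.\tag{2}$$

   The share of the artificial agent $N+1$ is discarded.

## 3 THE RATIONED MENUS MECHANISM

Each agent spends an allowance of artificial credit at prices computed from the other agents' reports. This makes IC immediate. The difficulty is feasibility. An agent whose main demands are cheap spends her remaining credit on resources she barely values, and many such agents may choose the same resource.

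We therefore sell each resource in two ways. *Rationed lots* offer small quantities at fixed prices. They absorb spare credit, and they change little when one report is removed. So we can bound how far down her preferences an agent will get, even with another agent's report missing. These bounds determine an *open price*, at which an agent may buy beyond her ration.

### 3.1 Reference Prices and Lots

For $j\in\{1,\dots,N\}$, *scenario $j$* omits agent $j$. Scenario $0$ omits nobody and is used only in the analysis. Let $A_j$ be the set of agents $i\ne j$ whose utility is not identically zero. Let $a^j$ be a PF allocation among $A_j$, with utilities $U_i^j>0$. The *reference price* of resource $m$ is

$$q_m^j=\sum_{i\in A_j}\frac{u_{i,m}(a^j_{i,m})}{U_i^j}.\tag{3}$$

By Lemma 1, it does not depend on the choice of $a^j$.

A small change in prices can reorder an agent's preferences completely. To avoid this, we keep prices on the grid $\mathcal P=\{2^n:n\in\mathbb Z\}$ and let the quantities vary. A *lot* is a pair $(m,p)$ with $p\in\mathcal P$. A *stock* is a finitely supported vector $h$, indexed by lots, with entries in $[0,1]$. Its cost is $\|h\|=\sum_{m,p}p\,h_{m,p}$. A resource with reference price $t$ is split between the two neighboring grid prices in the proportions

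$$\tau_p(t)=\max\big\{0,\ \min\{2t/p-1,\ 2-t/p\}\big\}.$$

### 3.2 Wishes and Purchases

A *unit* of agent $i$ is a triple $(m,p,z)$, where $(m,p)$ is a lot, $z\in[0,1)$ and $u'_{i,m}(z)>0$. It stands for the marginal amount of resource $m$ at quantity $z$, priced at $p$. The order $\prec_i$ lists her units by decreasing $u'_{i,m}(z)/p$, with ties broken by increasing lexicographic order of $(m,p,z)$.

Given a stock $h$, the cost of the stocked units that precede a unit $g$ is

$$C_i(g,h)=\sum_{m,p}p\cdot\big|\{z<h_{m,p}:(m,p,z)\prec_i g\}\big|,$$

where $|\cdot|$ denotes length. With allowance $B$, her *wish* for lot $(m,p)$ is

$$\zeta_i(h,B)_{m,p}=\big|\{z:(m,p,z)\text{ is a unit and }C_i((m,p,z),h)<B\}\big|.\tag{4}$$

The set in (4) is empty or an interval starting at $0$. Wishes are defined for every lot, including lots that are not in stock.

Her *purchase* is the coordinatewise minimum $D_i(h,B)=\min\{h,\zeta_i(h,B)\}$. It results from taking the stocked units in order until the allowance runs out, with different lots treated as different goods. In particular,

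$$\|D_i(h,B)\|=\min\{B,\ \text{total cost of her units in }h\}.\tag{5}$$

### 3.3 Menus

The mechanism has levels $k=1,\dots,L$, where $L=\lceil\log_2N\rceil$. Their parameters are

$$c_k=\frac{2^{-k}}{64},\qquad s_k=\frac29\,2^{-k},\qquad \eta_k=c_ks_k=\frac{4^{-k}}{288}.$$

Higher levels offer smaller bundles but fail fewer agents. We drop the index $k$ when the level is fixed.

> **Algorithm 1: The menu of agent $j$ at one level**
>
> **1) Rations.** Start from the stock $(r_1^j)_{m,p}=s\,\tau_p(q_m^j)$. For $i=1,\dots,N$, define the ration $h_i^j=c\,r_i^j$ and set
> $$r_{i+1}^j=r_i^j-D_i(h_i^j,9\eta)\ \text{ if }i\ne j,\qquad r_{j+1}^j=r_j^j.$$
>
> **2) Open prices.** If $q_m^j=0$, set $\pi_m^j=0$. Otherwise let $\pi_m^j$ be the least $p\in\mathcal P$ with $p\ge q_m^j$ and
> $$\sum_{i\ne j}\min\{\eta,\ \zeta_i(h_i^j,7\eta)_{m,p}\}\le s.\tag{6}$$
> If there is no such $p$, set $\pi_m^j=\infty$.
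>
> **3) Menu.** For $z\in[0,\eta)$, let $P_m^j(z)$ be the least $p$ with $z<(h_j^j)_{m,p}$, and call $z$ *rationed*. If there is no such $p$, let $P_m^j(z)=\pi_m^j$, and call $z$ *open*. The menu is
> $$\Big\{y\in[0,\eta]^M:\ \sum_m\int_0^{y_m}P_m^j(z)\,dz\le\eta\Big\}.$$

The open price is at least the price of every stocked lot of the same resource, so $P_m^j$ is nondecreasing. Choosing a best bundle from the menu is therefore a fractional knapsack problem, solved by the following *greedy bundle*.

Agent $j$ first takes every $z<\eta$ with $u'_{j,m}(z)>0$ from the resources of price zero. Her remaining *offered units* are the units $(m,P_m^j(z),z)$ of finite positive price. She buys such a unit exactly when the offered units preceding it in $\prec_j$ cost less than $\eta$. Within each resource, these units appear in increasing order of $z$.

> **Mechanism: Rationed Menus ($f^{RM}$)**
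>
> (1) For each agent and each level, compute the menu by Algorithm 1 and find her greedy bundle.
>
> (2) Give each agent the best of her $L$ greedy bundles according to her report, breaking ties by level.
>
> (3) Discard everything else.

## 4 WELFARE GUARANTEES

**Theorem 1 (Constant Welfare Ratio).** *For all $N\ge2$, all $M$, and all utilities of the form (1), $f^{RM}$ is feasible and IC. If no utility is identically zero, then:*

*(a) $\mathbf{logNSW}(f^{RM},u)\ge\mathbf{logNSW}(f^{PF},u)-9.2N$, and hence $\rho(f^{RM},u)\ge10^{-4}$.*

*(b) For every $\delta\in(0,1)$, all but at most $\delta N$ agents receive at least $10^{-4}\delta^3$ times their PF utility.*

*For rational input, the mechanism runs in polynomial time given exact rational solutions of $N$ PF programs.*

For utilities of the form (1) with rational data, the PF program has a rational optimum that can be found in polynomial time (Goel and Vazirani 2011).

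Zeng et al. maximize expected $\mathbf{logNSW}$ subject to expected exploitability at most $\epsilon$. Theorem 1 holds instance by instance. So, for every distribution, one fixed mechanism meets their constraint with $\epsilon=0$ and loses at most $9.2$ per agent against PF. In particular, with equal weights, no tolerance $\epsilon$ can improve on the best IC mechanism by more than a constant per agent.

## 5 CONSEQUENCES FOR LEARNED MECHANISMS

### 5.1 `ExS-Net` at Zero Exploitability

**Theorem 2 (Limit of the Architecture).** *Let $M=N$, let all supplies and demands equal $1$, and let the values range over $[\underline v,\overline v]^{NM}$ with $0<\underline v<\overline v$. Suppose the logits in (2) are continuous and piecewise affine in $v$ with finitely many polyhedral pieces, as in any finite feed-forward ReLU network. If no agent can ever gain by misreporting her values, then the allocation does not depend on $v$. Moreover, some profile has*

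$$\rho\le\frac1N+\frac{\underline v}{\overline v}.$$

When $\overline v\ge N\underline v$, Theorems 1 and 2 separate the best IC network of this form from the best IC mechanism by a factor $\Omega(N)$. No separation can exceed $N$, because constant logits give arbitrarily close approximations to equal division. Theorem 2 makes no claim about networks with positive exploitability.

### 5.2 Distribution Mismatch

A trained network may do well on typical instances and badly on others. RM can protect against the second case.

**Corollary 1.** *Let $f$ be any mechanism and let $\alpha\in(0,1)$. Run $f$ on a $1-\alpha$ fraction of each resource and RM on the rest. Give each agent whichever of her two bundles is better according to her report. On every instance, each agent's utility is at least, and her exploitability at most, what it is under $f$ with the reduced supply. The welfare ratio, when defined, is at least $10^{-4}\alpha$.*

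## 6 CONCLUSION & FUTURE DIRECTIONS

Private demands break the truthfulness of Partial Allocation, but for equally weighted agents exact truthfulness still costs only a constant factor of Nash welfare. The mechanism that achieves this is deterministic and uses no data. An exactly truthful ReLU `ExS-Net` has no such guarantee.

Three questions remain. The first is the best constant, which we expect to be much larger than $10^{-4}$. The second concerns unequal weights: removing a heavy agent can change a light agent's ration by more than her allowance, so our stability argument does not apply. The third is whether a constant is possible for concave utilities that are not separable.

---

# Supplementary Materials

## A GUARANTEES FOR RATIONED MENUS

### A.1 Definitions & Preliminaries

Inequalities, maxima ($\vee$), minima ($\wedge$) and positive parts of vectors are coordinatewise. For stocks $h$ and $h'$, let $\Delta(h,h')=\|(h-h')^+\|$. For $t>0$, let $\bar t$ be the least element of $\mathcal P$ with $\bar t\ge t$. We write $q=q^0$ and $U_i=U_i^0$. Step 1 of Algorithm 1 with $j=0$ defines $r_i^0$ and $h_i^0$.

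The first lemma rests on the fact that removing an agent hurts nobody under PF. This is known for additive utilities (Segal-Halevi and Sziklai 2019), and it is closely related to the substitutes property that Garg et al. (2025) prove for separable utilities. We give a direct proof in the style of Topkis (1978).

**Lemma 1 (Reference Prices).** *The prices (3) do not depend on the choice of $a^j$, and:*

*(i) $\sum_m q_m^j=|A_j|$, and $q_m^j=0$ only if $u_{i,m}\equiv0$ for all $i\ne j$.*

*(ii) $q^j\le q$ and $\sum_m(q_m-q_m^j)\le1$ for every $j$.*

*(iii) For each $m$, at most one agent $j$ has $q_m^j<q_m/4$.*

*Proof.* For $\beta\in\mathbb R_+^N$, define

$$W_m(\beta)=\max\Big\{\sum_i\beta_iu_{i,m}(z_i):z\ge0,\ \sum_iz_i\le1\Big\},\qquad W=\sum_mW_m.$$

Put $\beta_i^j=1/U_i^j$ for $i\in A_j$, and $\beta_i^j=U_i^j=0$ otherwise.

(i) Let $a$ be feasible. By concavity, the allocation $(1-t)a^j+ta$ gives each $i\in A_j$ at least $(1-t)U_i^j+t\,u_i(a_i)$. Differentiating the sum of the logarithms of these bounds at $t=0$, and using the optimality of $a^j$, gives

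$$\sum_i\beta_i^ju_i(a_i)\le|A_j|,\quad\text{with equality for }a=a^j.\tag{7}$$

The left side and the constraints separate over resources. So $a^j$ attains every $W_m(\beta^j)$, which means $q_m^j=W_m(\beta^j)$. This proves independence of $a^j$. Part (i) follows from (7) and $W_m(\beta^j)\ge\beta_i^ju_{i,m}(1)$.

(ii) Filling resource $m$ in decreasing order of weighted slope shows that

$$W_m(\beta)=\int_0^\infty\min\{1,X_t(\beta)\}\,dt,\qquad X_t(\beta)=\sum_i\big|\{z\in[0,1):\beta_iu'_{i,m}(z)>t\}\big|.$$

The $i$-th term of $X_t$ is a nondecreasing function of $\beta_i$ alone. Hence $X_t(\beta\vee\beta')+X_t(\beta\wedge\beta')=X_t(\beta)+X_t(\beta')$, and both terms on the right lie between the two on the left. Concavity of $\min\{1,\cdot\}$ gives

$$W(\beta\vee\beta')+W(\beta\wedge\beta')\le W(\beta)+W(\beta').$$

Take $\beta=\beta^0$ and $\beta'=\beta^j$, and let $d_i=(\beta_i^j-\beta_i^0)^+$. Evaluating at the allocations $a^0$ and $a^j$, respectively,

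$$W(\beta\vee\beta')\ge W(\beta)+\sum_id_iU_i,\qquad W(\beta\wedge\beta')\ge W(\beta')-\sum_id_iU_i^j.$$

Thus $\sum_id_i(U_i-U_i^j)\le0$. But $d_i>0$ implies $U_i>U_i^j$, so every $d_i$ is zero. Therefore $\beta^j\le\beta^0$, and so $q^j\le q$. By (i), the total difference is $|A_0|-|A_j|\le1$.

(iii) If $j\notin A_0$, then $q^j=q$. Otherwise, apply (7) in scenario $0$ to the allocation $a^j$. This gives $\sum_{i\in A_j}U_i^j/U_i\le|A_j|+1$. Every term is at least $1$, because $\beta^j\le\beta^0$. So every term is at most $2$, and

$$q_m^j\ge\sum_{i\in A_j}\frac{u_{i,m}(a^0_{i,m})}{U_i^j}\ge\frac12\Big(q_m-\frac{u_{j,m}(a^0_{j,m})}{U_j}\Big).$$

The subtracted terms sum to $q_m$ over $j\in A_0$, so at most one of them exceeds $q_m/2$. ∎

**Lemma 2 (Rounding).** *Let $t>0$ and $0\le t'\le t$.*

*(i) $\tau_p(t)>0$ only if $p\in\{\bar t/2,\bar t\}$. Also $\sum_p\tau_p(t)=1$ and $\sum_pp\,\tau_p(t)=t$.*

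*(ii) $\sum_pp\,(\tau_p(t)-\tau_p(t'))^+\le2(t-t')$ and $\sum_pp\,(\tau_p(t')-\tau_p(t))^+\le t-t'$.*

*(iii) $\sum_p\max_{w\in[t/4,t]}\tau_p(w)\le3$.*

*Proof.* Part (i) follows from $\tau_{\bar t}(t)=2t/\bar t-1$ and $\tau_{\bar t/2}(t)=2-2t/\bar t$.

For (ii), consider an interval between consecutive grid points. On it, one of the functions $p\,\tau_p$ has slope $2$, one has slope $-1$, and the rest vanish. Integrate the positive and negative parts of the slopes over $[t',t]$.

In (iii), only $p\in\{\bar t,\bar t/2,\bar t/4,\bar t/8\}$ contribute. The middle two contribute at most $1$ each. The outer two contribute $\tau_{\bar t}(t)+\tau_{\bar t/8}(t/4)=\tau_{\bar t}(t)+\tau_{\bar t/2}(t)=1$. ∎

**Lemma 3 (Wishes).** *Fix an agent $i$.*

*(i) $\zeta_i(h,B)_{m,p}$ is nonincreasing in $p$.*

*(ii) If $B'\ge B+\Delta(h',h)$, then $\zeta_i(h,B)\le\zeta_i(h',B')$.*

*(iii) For $c\in(0,1)$, the map $T(r)=r-D_i(cr,B)$ satisfies $\Delta(T(r),T(r'))\le\Delta(r,r')$.*

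*Proof.* Part (i) holds because $(m,p,z)\prec_i(m,p',z)$ whenever $p<p'$. Part (ii) holds because $C_i(g,h')\le C_i(g,h)+\Delta(h',h)$ for every unit $g$.

For (iii) we follow Crandall and Tartar (1980). Suppose first that $r\ge r'$. By (ii), $\zeta_i(cr,B)\le\zeta_i(cr',B)$. Since

$$T(r)=\max\{(1-c)r,\ r-\zeta_i(cr,B)\},$$

we get $T(r)\ge T(r')$. By (5), $\|D_i(cr,B)\|\ge\|D_i(cr',B)\|$. Hence $\|T(r)-T(r')\|\le\|r-r'\|$.

For arbitrary $r$ and $r'$, monotonicity gives $(T(r)-T(r'))^+\le T(r\vee r')-T(r')$. By the first case, the right side costs at most $\|r\vee r'-r'\|=\Delta(r,r')$. ∎

### A.2 Proof of Theorem 1

In the next three propositions we fix a level with parameters $c$, $s$ and $\eta=cs$. Note that $c\le1/128$. Write $\hat\zeta_i=\zeta_i(h_i^i,3\eta)$.

**Proposition 1 (Stability).** *For all agents $i$ and $j$,*

$$\hat\zeta_i\ \le\ \zeta_i(h_i^j,7\eta)\ \le\ \zeta_i(h_i^0,9\eta).\tag{8}$$

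*Proof.* By Lemmas 1(ii) and 2(ii),

$$\Delta(r_1^0,r_1^j)\le2s,\qquad\Delta(r_1^j,r_1^0)\le s.$$

At every turn other than that of agent $j$, scenarios $0$ and $j$ apply the same map. By Lemma 3(iii), neither quantity increases.

At the turn of agent $j$, scenario $0$ removes stock of cost at most $9\eta\le s$, and scenario $j$ removes nothing. The first quantity does not increase, and the second increases by at most $s$. Multiplying by $c$, we obtain for all $i$ and $j$, including $i=j$,

$$\Delta(h_i^0,h_i^j)\le2\eta,\qquad\Delta(h_i^j,h_i^0)\le2\eta.$$

Three applications of Lemma 3(ii) now give

$$\zeta_i(h_i^i,3\eta)\le\zeta_i(h_i^0,5\eta)\le\zeta_i(h_i^j,7\eta)\le\zeta_i(h_i^0,9\eta).\qquad∎$$

**Proposition 2 (Feasibility).** *The $N$ greedy bundles of this level use at most $4s+2\eta$ of each resource.*

*Proof.* We first bound each agent's greedy bundle by her wishes. We then sum the rationed and the open purchases separately.

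*i.) Greedy bundles are bounded by wishes.* Suppose agent $j$ buys an offered unit $g$. The offered units preceding $g$ then cost less than $\eta$.

Consider a pair $(m,z)$ that contributes to $C_j(g,h_j^j)$. That is, $z<(h_j^j)_{m,p}$ and $(m,p,z)\prec_jg$ for some $p$. Then $z<\eta$ and $P_m^j(z)\le p$, so the offered unit $(m,P_m^j(z),z)$ also precedes $g$. By Lemma 2(i), the only prices at which this pair can contribute are $P_m^j(z)$ and $2P_m^j(z)$. Integrating over $z$ and summing over $m$ gives $C_j(g,h_j^j)<3\eta$.

Thus every offered unit that she buys is counted in $\hat\zeta_j$. Her rationed purchase of resource $m$ at price $p$ is at most

$$\min\{(h_j^j)_{m,p},\ (\hat\zeta_j)_{m,p}\}.\tag{9}$$

If $0<\pi_m^j<\infty$, her open purchase of $m$ is at most

$$\min\{\eta,\ (\hat\zeta_j)_{m,\pi_m^j}\}.\tag{10}$$

*ii.) Rationed purchases.* Fix a resource $m$, and call agent $j$ *regular* if $q_m^j\ge q_m/4$. Fix a price $p$, and define

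$$R_1=s\max_{w\in[q_m/4,\,q_m]}\tau_p(w),\qquad R_{i+1}=\Phi_i(R_i),\qquad\Phi_i(R)=R-\min\{cR,(\hat\zeta_i)_{m,p}\}.$$

Each $\Phi_i$ is nondecreasing, and $R_1\ge R_2\ge\dots\ge0$.

Let $j$ be regular. Then $(r_1^j)_{m,p}\le R_1$. For $i<j$, (8) gives $\zeta_i(h_i^j,9\eta)\ge\zeta_i(h_i^j,7\eta)\ge\hat\zeta_i$, and so $(r_{i+1}^j)_{m,p}\le\Phi_i((r_i^j)_{m,p})$. By induction, $(r_j^j)_{m,p}\le R_j$. Hence (9) is at most

$$\min\{cR_j,(\hat\zeta_j)_{m,p}\}=R_j-R_{j+1}.$$

These nonnegative differences sum to at most $R_1$. Summing over $p$ and using Lemma 2(iii), the rationed purchases of the regular agents total at most $3s$. By Lemma 1(iii), at most one agent is not regular, and she buys at most $\eta$.

*iii.) Open purchases.* Among the agents with a positive open purchase of $m$, if there are any, let $j$ have the lowest open price. This price is finite.

If it is zero, Lemma 1(i) shows that no other agent values $m$, so no other agent buys it. Otherwise, by (10), Lemma 3(i) and (8), every other such agent $i$ buys at most

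$$\min\{\eta,(\hat\zeta_i)_{m,\pi_m^i}\}\le\min\{\eta,\zeta_i(h_i^j,7\eta)_{m,\pi_m^j}\}.$$

By (6), these amounts sum to at most $s$. Agent $j$ herself buys at most $\eta$.

The total is at most $(3s+\eta)+(s+\eta)$. ∎

For the welfare bound, assume that no utility is identically zero. Let $\kappa_j=\sum_mq_ma^0_{j,m}$ be the reference cost of the PF bundle of agent $j$. By Lemma 1(i),

$$\sum_j\kappa_j\le N.\tag{11}$$

**Proposition 3 (Welfare at One Level).** *For all but at most $32cN$ agents $j$, the greedy bundle has utility at least*

$$\frac{\eta\,U_j}{2\max\{1,2\kappa_j\}}.\tag{12}$$

*Proof.* For each $m$ with $q_m>0$, let

$$Z_m=\sum_i\min\{\eta,\zeta_i(h_i^0,9\eta)_{m,\bar q_m}\}.$$

Call $m$ *crowded* if $q_m>0$ and $Z_m>s$.

*i.) Crowded resources have small total price.* Consider a stocked lot $(m,p)$ in scenario $0$. It has $p\le\bar q_m$. Let $R\le s$ be the amount left before the turn of agent $i$. By Lemma 3(i), she removes

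$$\min\{cR,\zeta_i(h_i^0,9\eta)_{m,p}\}\ \ge\ \frac Rs\min\{\eta,\zeta_i(h_i^0,9\eta)_{m,\bar q_m}\}.$$

So at most an $e^{-Z_m/s}$ fraction of the lot survives all $N$ turns.

By Lemma 2(i), the initial lots of $m$ cost $sq_m$ in total. The agents therefore spend at least $(1-1/e)sq_m$ on each crowded resource. They spend at most $9\eta N$ altogether, so

$$\sum_{m\text{ crowded}}q_m\le\frac{9cN}{1-1/e}\le16cN.\tag{13}$$

*ii.) Other resources are cheap for everyone.* Let $m$ be uncrowded, and let $j$ be any agent. If $q_m^j=0$, then $\pi_m^j=0$. Otherwise, consider $p=\bar q_m\ge q_m^j$. By (8), the left side of (6) at this price is at most $Z_m\le s$. Hence $\pi_m^j\le\bar q_m$. In both cases, $P_m^j(z)\le2q_m$ for all $z<\eta$.

*iii.) Most agents can afford a good bundle.* Let

$$\varphi_j=\sum_{m\text{ crowded}}\frac{u_{j,m}(a^0_{j,m})}{U_j}.$$

By (3) and (13), $\sum_j\varphi_j\le16cN$. So at most $32cN$ agents have $\varphi_j>1/2$.

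For any other agent $j$, put $\theta=\eta/\max\{1,2\kappa_j\}$. Consider the bundle with $y_m=\theta a^0_{j,m}$ on uncrowded resources and $y_m=0$ on crowded ones. Its entries are at most $\eta$, and it costs at most $2\theta\kappa_j\le\eta$. It therefore belongs to her menu. By concavity, its utility is at least $\theta(1-\varphi_j)U_j\ge\theta U_j/2$. The greedy bundle is at least as good. ∎

*Proof of Theorem 1.*

*Feasibility.* Each agent receives one of her greedy bundles. By Proposition 2, the total use of any resource is at most

$$\sum_{k=1}^L(4+2c_k)s_k\le\frac92\sum_{k\ge1}s_k=1.$$

*Incentive compatibility.* Algorithm 1 for agent $j$ never reads her report. The mechanism gives her a bundle that maximizes her reported utility over the union of her $L$ menus. Any misreport yields another bundle from the same union, so it cannot help her.

*Welfare.* Since $32c_k=2^{-k-1}$, the bound (12) fails at level $k$ for at most $2^{-k-1}N$ agents. At level $L$ this number is less than $1$. So every agent $j$ has a first level $k_j\le L$ at which (12) holds, and

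$$\#\{j:k_j>k\}\le2^{-k-1}N\quad\text{for all }k\ge1.\tag{14}$$

By (12),

$$\frac{U_j}{u_j(f_j^{RM}(u))}\le576\cdot4^{k_j}\max\{1,2\kappa_j\}.\tag{15}$$

For (a), summing (14) over $k$ gives $\sum_jk_j\le3N/2$. Also, $\log\max\{1,t\}\le t/e$ for all $t\ge0$. Take logarithms in (15), average over the agents, and apply (11):

$$\frac1N\sum_j\log\frac{U_j}{u_j(f_j^{RM}(u))}\le\log576+\frac32\log4+\frac2e<9.2<\log10^4.$$

For (b), choose $k\ge1$ with $2^{-k}\le\delta<2^{1-k}$. By (14), at most $\delta N/2$ agents have $k_j>k$. By (11), at most $\delta N/2$ agents have $\kappa_j>2/\delta$. For all other agents, (15) is at most $576\cdot(4/\delta^2)\cdot(4/\delta)=9216/\delta^3$.

*Running time.* Each wish, purchase and greedy bundle is found by sorting the linear pieces of one utility, at a bounded number of prices per resource.

For the open price of $m$, consider $p$ so large that every unit $(m,p,z)$ of each agent comes after all her stocked units. Beyond this point, (6) no longer depends on $p$. This point is at most twice the largest stocked price times the largest ratio of two positive slopes of one agent. So only polynomially many powers of two need to be tested.

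All quantities arise from the breakpoints, the reference prices and fixed constants by addition, subtraction, and multiplication by powers of two, after one initial scaling by $s$. Their bit lengths therefore stay polynomial. ∎

## B RESULTS FOR LEARNED MECHANISMS

### B.1 Proof of Theorem 2

With demands equal to $1$, the minimum in (2) is always attained by the softmax term, and the utility of agent $i$ is $v_i^\top a_i$. Work in the interior of a full-dimensional piece of the value box on which all logits are affine. There the allocation $a(v)$ is smooth.

Fix an agent $i$, and let $J$ be the Jacobian of $a_i$ with respect to $v_i$. The truthful report maximizes her utility, so $J^\top v_i=0$. It follows that $\nabla_{v_i}(v_i^\top a_i)=a_i$. Thus $J$ is a Hessian, hence symmetric, and $Jv_i=0$. This holds throughout the interior of the piece. Therefore $t\mapsto a_{i,m}(tv_i,v_{-i})$ is constant near $t=1$.

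Fix $m$, and let $\gamma_{i'}$ be the gradient of $\hat a_{i',m}-\hat a_{i,m}$ with respect to $v_i$ on this piece. There are constants $\lambda_{i'}>0$, independent of $t$, such that

$$\frac1{a_{i,m}(tv_i,v_{-i})}=\sum_{i'=1}^{N+1}\lambda_{i'}\exp(t\,\gamma_{i'}^\top v_i).$$

The second derivative in $t$ is zero, and it is a sum of nonnegative terms. So $\gamma_{i'}^\top v_i=0$ for every $i'$. This holds on an open set of $v_i$, and hence $\gamma_{i'}=0$.

The difference of any two logits of resource $m$ therefore has zero gradient in $v_i$. This is true for every agent $i$ and on every full-dimensional piece. By continuity, these differences are constant on the whole box, and so is the allocation $a$.

Since $\sum_{i,m}a_{i,m}\le N$, one of the $N$ cyclic shifts $\sigma$ satisfies $\sum_ia_{i,\sigma(i)}\le1$. Let $v_{i,\sigma(i)}=\overline v$, and let all other values be $\underline v$. The utilities sum to at most $\overline v+N\underline v$, so their geometric mean is at most $\overline v/N+\underline v$. Giving resource $\sigma(i)$ to agent $i$ gives every agent $\overline v$. ∎

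### B.2 Proof of Corollary 1

The combined allocation is feasible, and a truthful agent receives the larger of her two utilities. A misreport does not raise her utility from RM. It raises her utility from $f$ by at most her exploitability under $f$. So it raises the larger of the two by at most that amount.

By concavity, scaling a PF allocation by $\alpha$ keeps at least an $\alpha$ fraction of every utility. Theorem 1(a), applied to the supply given to RM, then gives a welfare ratio of at least $10^{-4}\alpha$. ∎
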